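# Adaptive Control of Markov Jump Systems without Ergodicity: Minimax Regret and the Cost of Rare Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a system with abruptly changing dynamics must learn each mode from whatever visits the switching provides. We study this problem for a Markov jump linear system (MJS) with $s$ modes, $n$ states, $p$ inputs and quadratic cost. The dynamics and the transition matrix are unknown, and a mean-square stabilizing controller is given. The best earlier regret bound assumes an ergodic mode chain and has leading term $sp(n+p)\sqrt T\log T/\pi_{\min}$, where $\pi_{\min}$ is the smallest stationary probability. We give an algorithm whose expected regret is $\mathcal O(p\sqrt{nsT})$, plus a term polylogarithmic in $T$, for every mode chain. The leading term contains no logarithm, stationary probability or mixing time, and we prove a lower bound that matches it in $s$, $n$, $p$ and $T$. Rare modes affect only the additive term. A second lower bound shows that this term must in general be nearly linear in $1/\pi_{\min}$ and exponential in $s$.

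## 1 Introduction

Adaptive control of the linear quadratic regulator (LQR) is a basic test of how much learning costs in a feedback loop. For a time-invariant system with $n$ states and $p$ inputs, the optimal regret over $T$ steps is $p\sqrt{nT}$ up to logarithms [7]. Many systems, however, switch between operating conditions. A Markov jump linear system (MJS) models this with $s$ linear modes and a Markov chain that selects the active one [2].

Sattar, Du, Ataee Tarzanagh, Balzano, Ozay and Oymak [1] gave a finite-time theory for learning to control an MJS. Their Theorem 2 assumes an ergodic chain and a first epoch that is long compared with the mixing time. With probability $1-\delta$, it bounds the regret by

$$
\hat{\mathcal O}\Big(\frac{sp(n+p)}{\pi_{\min}}\sqrt T\log T\Big)+\mathcal O\Big(\frac{\sqrt{ns}\log^3T}{\delta}\Big),\tag{1.1}
$$

where stability constants and powers of $\log(1/\delta)$ are suppressed. Since $\pi_{\min}\le1/s$, the first term is at least quadratic in $s$. A single rare mode can make it arbitrarily large. This leaves open how the optimal regret depends on the mode process.

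The main obstacle is that an MJS need only be stable in mean square. Consider a sequence of modes in which each step forward has probability $1/8$ and doubles the state, and every other transition resets it. This system is mean-square stable. Yet the state has size about $2^k$ when the $k$th mode is first reached, which is exactly when the controller knows nothing about that mode. The Riccati equations are also coupled, so one poorly known mode can affect every gain.

**Contributions.** Constants below depend only on a bound $\kappa$ on certain spectral norms (Assumption 1).

- **System identification.** We give an estimator for one mode that is valid for every mode sequence. Its leading error has variance $\mathcal O(1/N)$ in each direction after $N$ probing inputs (Theorem 1).
- **$\mathcal O(p\sqrt{nsT})$ regret for every chain.** The chain may be reducible, periodic or slowly mixing, and the horizon need not be known (Theorem 2). The leading term improves on (1.1) by a factor of at least $s^{3/2}\sqrt n\log T$. We obtain the same leading term for the notion of regret used in [1] (Corollary 1).
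- **Lower bounds.** The rate $p\sqrt{nsT}$ is optimal (Theorem 3). An additive cost for rare modes is unavoidable, even when the chain mixes in two steps (Theorem 4).

## 2 Related Work

Table 1 compares the closest results.

• **Regret for time-invariant systems.** Square-root regret was obtained by optimism in [5] and by certainty equivalence in [6]. Simchowitz and Foster [7] found the optimal dimension dependence. They used the fact that the closed-loop matrix is learned faster than the input matrix, and so do we. Wang and Janson [8] removed the logarithms asymptotically in probability, and Jedra and Proutiere [9] treated expected regret. Our first lower bound combines the hypercube method of [7], the small input matrix of Cassel, Cohen and Koren [10], and the Bayesian reduction of Ziemann and Sandberg [11].

• **Regret for switched systems.** The bound (1.1) rests on perturbation results [3] that are governed by the largest error over all modes. Sayedana et al. [4] obtain square-root regret, up to logarithms, relative to a subset of the sample space. The recent paper [12] treats a different model, in which the controller chooses dwell times. We know of no earlier MJS regret bound that is optimal in $s$ or that holds for all chains.

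• **Borrowed techniques.** The split into known and unknown modes comes from Kearns and Singh [15], and updating when visit counts double comes from [16]. Reverting to a stabilizing controller when the state is too large follows [10]. Holding a controller for a dwell time is standard for switched systems [17]. The identification proof uses self-normalized martingales [13] in the manner of Sarkar and Rakhlin [14]. Lemma 4 is a fixed-point argument of the kind used in [3, 6].

*Table 1: Leading terms of regret bounds.*

| Model | Reference | Upper bound | Lower bound | Mode chain |
|---|---|---|---|---|
| LTI | [7] | $\tilde{\mathcal O}(p\sqrt{nT})$ | $p\sqrt{nT}$ | none |
| MJS | [1] | $sp(n+p)\sqrt T\log T/\pi_{\min}$ | not given | ergodic |
| MJS | This paper | $p\sqrt{nsT}$ | $p\sqrt{nsT}$ | arbitrary |

## 3 Preliminaries and Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $d=n+p$. For a tuple $X=(X_1,\dots,X_s)$, put $\|X\|=\max_i\|X_i\|$. Matrix inequalities between tuples hold for each index. The letter $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

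### 3.1 Markov Jump Linear Systems

The system is

$$
x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+w_t,\qquad x_0=0.
$$

The modes $\omega_t\in[s]$ form a Markov chain with transition matrix $\Pi$, whose $i$th row is $\Pi_i$. The noises $w_t\sim\mathcal N(0,I_n)$ are i.i.d. and independent of the modes. A known noise variance $\sigma_w^2$ would multiply all regret bounds by $\sigma_w^2$. The controller observes $x_t$ and $\omega_t$ before choosing $u_t$.

Put $\Theta_i=[A_i\ B_i]$ and $\varphi_i(X)=\sum_j\Pi_{ij}X_j$. The stage cost is $c_t=\|x_t\|^2_{Q_{\omega_t}}+\|u_t\|^2_{R_{\omega_t}}$, where $Q_i$ and $R_i$ are known.

**Assumption 1.** The controller knows $\kappa\ge2$ and gains $K^0_1,\dots,K^0_s$ such that:

(a) $\|A_i\|,\|B_i\|,\|K_i^0\|\le\kappa$ and $I\preceq Q_i,R_i\preceq\kappa I$ for all $i$;

(b) with $L_i^0=A_i+B_iK_i^0$, the equations $P_i^0=Q_i+K_i^{0\top}R_iK_i^0+L_i^{0\top}\varphi_i(P^0)L_i^0$ have a solution with $0\preceq P^0\preceq\kappa I$.

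A positive semidefinite solution in (b) exists exactly when $K^0$ is mean-square stabilizing [2]. Hence every instance covered by Theorem 2 of [1] satisfies Assumption 1 for some $\kappa$, after the cost is rescaled. Individual modes may be unstable.

### 3.2 Adaptive Quadratic Control

For $\Theta=[A\ B]$ and $S\succeq0$, define

$$
\mathsf K_i(\Theta,S)=-(R_i+B^\top SB)^{-1}B^\top SA,\qquad
\mathsf L_i=A+B\mathsf K_i,\qquad
\mathsf F_i=Q_i+\mathsf K_i^\top R_i\mathsf K_i+\mathsf L_i^\top S\mathsf L_i .
$$

The value iterates $P^{(0)}=0$, $P_i^{(k+1)}=\mathsf F_i(\Theta_i,\varphi_i(P^{(k)}))$ increase to the solution $P^\star$ of the coupled Riccati equations, and $I\preceq P^\star\preceq P^0$. Let $K_i^\star$ and $L_i^\star$ be the corresponding gains and closed-loop matrices.

Let $J_T^\star$ be the least expected cost over $T$ steps for a controller that knows the model. We define

$$
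\operatorname{Regret}(T)=\mathbb E\sum_{t<T}c_t-J_T^\star .
$$

This benchmark makes sense for every chain. The expectation includes the events on which learning fails.

## 4 System Identification for MJS

Consider a trajectory of length $T$ from any fixed initial state and mode. For a constant $C_1\ge2$, set

$$
\ell=\lceil\log_2(dT)\rceil,\qquad \beta=d\ell,\qquad M=(dT)^{C_1}.\tag{4.1}
$$

The input is $u_t=K_tx_t+z_t$. At *probing* times, which are determined by the modes seen so far, $z_t$ is a fresh $\mathcal N(0,I_p)$ vector. At *quiet* times, $z_t=0$. Let $\mathcal F_t$ be generated by $\omega_0,\dots,\omega_t$ and $(w_a,z_a)_{a<t}$. The gain $K_t$ is $\mathcal F_t$-measurable, with $\|K_t\|\le8\kappa^3$.

Let $\mathcal S,\mathcal Z\subset\{1,\dots,T-1\}$ be sets of quiet and probing visits to mode $i$, respectively, determined by the mode sequence. Suppose that all of $\mathcal S$ precedes $\mathcal Z$, that $|\mathcal Z|=N$, and that $|\mathcal S|\ge\beta N$. Let $K$ be the gain at the first time in $\mathcal S$.

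> **Algorithm 1: Identification of mode $i$**
>
> 1. Form matrices $X,X_+$ with columns $x_t,x_{t+1}$ for $t\in\mathcal S$. Set $\hat L=X_+X^\top(I+XX^\top)^{-1}$.
> 2. Form matrices $H,Y,Z$ with columns $(x_t;K_tx_t),x_{t+1},z_t$ for $t\in\mathcal Z$. Set $\tilde\Theta=YH^\top(I+HH^\top)^{-1}$.
> 3. Set $\hat B_i=(Y-\tilde\Theta H)Z^\top(ZZ^\top)^{-1}$ and $\hat A_i=\hat L-\hat B_iK$. Return $\hat\Theta_i=[\hat A_i\ \hat B_i]$.

Let $\mathcal A$ be the event that $K_t=K$ on $\mathcal S$ and $\|x_t\|\le M$ on $\mathcal S\cup\mathcal Z$. Define the *leading error*

$$
\Xi=\Delta\,[-K\ \ I],\qquad \Delta=\frac1N\sum_{t\in\mathcal Z}w_tz_t^\top .
$$

**Theorem 1 (Identification).** There is $C_{\rm id}$, depending only on $\kappa$ and $C_1$, such that the following hold for $N\ge C_{\rm id}\beta$.

(a) Given any mode sequence $\omega$, we have $\mathbb E[\langle G,\Xi\rangle^2\mid\omega]\le C\|G\|_F^2/N$ for every fixed matrix $G$.

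(b) Given any mode sequence, with probability at least $1-M^{-4}/(2T)$, either $\mathcal A$ fails or

$$
\|\Xi\|\le C_{\rm id}\sqrt{\beta/N},\qquad
\|\hat\Theta_i-\Theta_i-\Xi\|\le C_{\rm id}\big(N^{-1/2}+\beta/N\big).\tag{4.2}
$$

(c) Fix at least $s\beta N$ visit numbers of mode $i$, and let $\hat\Pi_i$ be the empirical law of the modes that follow those visits. With probability at least $1-M^{-4}/(2T)$, either the visits do not all occur or

$$
\|\hat\Pi_i-\Pi_i\|_1\le C_{\rm id}N^{-1/2}.\tag{4.3}
$$

*Proof sketch.* The quiet visits are numerous enough to determine $A_i+B_iK$ to accuracy $N^{-1/2}$. The probes are nearly orthogonal to the regressors $H$, however large the state is within the bound $M$. The error of $\hat B_i$ is therefore $\Delta$ up to second-order terms. Appendix B has the details.

## 5 Adaptive Control for MJS-LQR

In [1], the exploration noise has the same variance in every mode, so a mode is explored in proportion to its frequency. Here every mode receives the same *budget* of about $\sqrt{nT/s}$ probes.

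The algorithm runs in epochs of lengths $1,2,4,\dots$ and discards its estimates after each one. The state is never reset. Within an epoch, $T$ denotes the epoch length and time is counted from its start.

**Schedule.** With (4.1) and an integer constant $C_2$, put

$$
D=4s\ell\beta,\qquad N_m=2^mC_2\beta,\qquad \gamma=1+\tfrac1{2\kappa},\qquad h=\lceil\log_\gamma(2\kappa^2)\rceil .
$$

Let $\bar m\ge0$ be the least integer with $\bar N:=N_{\bar m}\ge\sqrt{nT/s}$. Then $\bar m+1\le\ell$.

The visits to each mode are divided into consecutive *rounds* $m=0,\dots,\bar m$. Round $m$ consists of $DN_m$ quiet visits followed by $N_m$ probing visits. All later visits are quiet. An *update* is the first visit to a mode after one of its rounds has ended. A *trigger* is an update or a visit in round $0$. The whole schedule depends only on the mode sequence.

**Planning with a partial model.** Let $\mathcal K$ be the set of modes that have an estimate, and let $\hat\varphi_i$ be defined by the estimated row $\hat\Pi_i$. Let $\hat P$ be the limit of value iteration, started from zero, for

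$$
\hat P_i=\mathsf F_i(\hat\Theta_i,\hat\varphi_i(\hat P))\quad(i\in\mathcal K),\qquad \hat P_i=I\quad(i\notin\mathcal K).\tag{5.1}
$$

For $i\in\mathcal K$, put $\hat K_i=\mathsf K_i(\hat\Theta_i,\hat\varphi_i(\hat P))$.

> **Algorithm 2: Adaptive control with equal probing budgets**
>
> Start each epoch with $\mathcal K=\emptyset$. An abort lasts until the epoch ends. At time $t$:
>
> 1. If $\|x_t\|>M$, abort.
> 2. If $t$ is an update of mode $i$ and there has been no abort, apply Algorithm 1 to the round just ended. Compute $\hat\Pi_i$ from its quiet visits, add $i$ to $\mathcal K$, and solve (5.1). Abort unless $\|\hat\Theta_i\|\le2\kappa$ and the iteration has a limit $\hat P\preceq2\kappa I$.
> 3. If there has been an abort, or a trigger in $\{t-h+1,\dots,t\}$, set $K_t=K^0_{\omega_t}$. Otherwise set $K_t=\hat K_{\omega_t}$.
> 4. Apply $u_t=K_tx_t+z_t$, with $z_t$ as scheduled.

In step 2, $\mathcal Z$ is the set of probing visits of the round. To choose $\mathcal S$, give each quiet visit $t$ of the round the label $0$ if there is a trigger in $\{t-h+1,\dots,t\}$. Otherwise label it by the number of updates so far. Take a largest class of equal labels, breaking ties by the smaller label, and remove time $0$.

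There are at most $2s\ell$ labels, so $|\mathcal S|\ge\beta N_m$. The event $\mathcal A$ holds whenever an estimate is computed. The tests in step 2 ensure $\|K_t\|\le8\kappa^3$.

### 5.1 Regret Analysis

For an irreducible chain, let $\pi_{\min}$ be the smallest stationary probability. Otherwise set $\pi_{\min}=0$. Rare modes enter the bound through

$$
\chi=\min\Big\{\frac{s}{\pi_{\min}},\ \lambda^s,\ T^{1-\alpha}\Big\},\tag{5.2}
$$

where $\lambda>1$ and $\alpha\in(0,1)$ are constants. If all rows of $\Pi$ are equal, so that the modes are i.i.d., set $\chi=1$ instead.

**Theorem 2 (Optimal regret for every chain).** There are $C_1,C_2,C,\lambda,\alpha$, depending only on $\kappa$, with the following property. Under Assumption 1, for every transition matrix, every initial mode distribution and every $T\ge1$, Algorithm 2 satisfies

$$
\operatorname{Regret}(T)\le C\,p\sqrt{nsT}+C\,s^2nd^2\,\chi\,\log^5(dT).\tag{5.3}
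$$

Since $\chi\le\lambda^s$, the second term is polylogarithmic in $T$ uniformly over all chains.

*Proof sketch.* The regret is controlled by $\sum_t\mathbb E\|u_t-K^\star_{\omega_t}x_t\|^2$. Probing contributes $\mathcal O(sp\bar N)$.

Next, linearize the gain in the leading errors of the modes that have used their whole budget. The gain has $p$ rows, so Theorem 1(a) gives a contribution of $\mathcal O(p\|x_t\|^2/\bar N)$ per step, or $\mathcal O(pnT/\bar N)$ in total. The choice of $\bar N$ balances these two terms.

The remaining errors come from modes with few visits. Lemma 5 charges the error in such a mode to the state energy that is about to flow into it. Lemma 2 shows that the expected energy at the $k$th visit is $\mathcal O(n\chi)$ per mode. The squared error after $k$ visits decays like $1/k$, so the sum over $k$ is logarithmic. Appendix C gives the full proof.

For an ergodic chain, [1] uses the epochwise conditional regret

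$$
\operatorname{Regret}^{\rm c}(T)=\sum_{t<T}\mathbb E[c_t\mid\text{history at the start of the epoch containing }t]-TJ^\star ,
$$

where $J^\star=\sum_i\pi_i\operatorname{tr}P_i^\star$ and $\pi$ is the stationary law. Let $t_{\rm MC}\ge1$ be the mixing time at total variation distance $1/4$.

**Corollary 1 (Conditional regret).** If the chain is ergodic, then with probability at least $1-\delta$, $\operatorname{Regret}^{\rm c}(T)$ is at most the right side of (5.3) plus $Cn(t_{\rm MC}+1/\delta)\log(2T)$.

### 5.2 Two Lower Bounds

Both bounds hold for randomized algorithms that know $T$, $\Pi$ and all the $A_i$. They are proved in Appendix D.

**Theorem 3 (The leading term is optimal).** Let $n,p,s\ge1$ and $T\ge\max\{4,nsp^2\}$. For every algorithm, there is an instance with i.i.d. uniform modes, satisfying Assumption 1 with $\kappa=2$, on which

$$
\operatorname{Regret}(T)\ge2^{-18}\,p\sqrt{nsT}.
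$$

Thus, for all sufficiently large $T$, the minimax regret under Assumption 1 is $p\sqrt{nsT}$ up to a factor that depends only on $\kappa$.

**Theorem 4 (The cost of rare modes).** Let $\varepsilon\in(0,1)$, $\kappa=2+2^{1/\varepsilon}$ and $s\ge2$. There are two instances with $n=p=1$ that satisfy Assumption 1 and share an ergodic chain with $t_{\rm MC}\le2$ and $1/\pi_{\min}\ge2^{(s-1)/\varepsilon}$. For every algorithm and every $T\ge2/\pi_{\min}$, one of them has

$$
\operatorname{Regret}(T)\ge\frac1{4\kappa}\,\pi_{\min}^{-(1-\varepsilon)} .
$$

## 6 Discussion

**The additive term.** At $T=\lceil2/\pi_{\min}\rceil$, the bound in Theorem 4 is nearly linear in $1/\pi_{\min}$, exponential in $s$, and of order $T^{1-\varepsilon}$. These are the three forms in (5.2). In this example $s=\mathcal O(\log T)$. Hence no algorithm has a guarantee of the form $C(\kappa)\operatorname{poly}(s,n,p)\,T^{0.99}$ for all $\kappa$ and $T$.

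**Limitations.** We do not claim that the factor $s^2nd^2\log^5(dT)$, or the dependence on $\kappa$, is optimal. The algorithm needs $\kappa$, whereas [1] needs a first epoch whose required length depends on the unknown system. The results of [1] on realized cost under uniform stability, and on known input matrices, are not addressed here.

## 7 Conclusions

In the worst case, $s$ unknown modes multiply the optimal LQR regret by $\sqrt s$. Ergodicity is not needed to attain this rate, and the price of rare modes is additive. It remains open to find the exact size of that price and to remove the initial stabilizing controller.

## A Preliminaries

### A.1 Riccati Identities

Consider the convex set $\|\Theta\|\le3\kappa$, $0\preceq S\preceq3\kappa I$. On it, the maps $\mathsf K_i,\mathsf L_i,\mathsf F_i$ and their first two derivatives are bounded by $C$ in spectral norm, because the inverted matrix is at least $I$. We use this without further comment.

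The matrix $\mathsf F_i(\Theta,S)$ is the minimum over $K$ of $Q_i+K^\top R_iK+(A+BK)^\top S(A+BK)$. It is therefore monotone in $S$.

Fix $i$ and $\Theta$, and let primes denote evaluation at $S'$. Then

$$
\mathsf K'-\mathsf K=-(R+B^\top S'B)^{-1}B^\top(S'-S)\mathsf L,\qquad
\mathsf F'-\mathsf F=\mathsf L'^\top(S'-S)\mathsf L.\tag{A.1}
$$

The first identity follows by subtracting $R\mathsf K+B^\top S\mathsf L=0$ from its primed version. These two equations also give $\mathsf F=Q+\mathsf K'^\top R\mathsf K+\mathsf L'^\top S\mathsf L$ and $\mathsf F'=Q+\mathsf K'^\top R\mathsf K+\mathsf L'^\top S'\mathsf L$, which prove the second.

Let $\Phi_{t,a}=L^\star_{\omega_{t-1}}\cdots L^\star_{\omega_a}$. Since $L_i^{\star\top}\varphi_i(P^\star)L_i^\star\preceq P_i^\star-I\preceq(1-1/\kappa)P_i^\star$, every $\mathcal F_a$-measurable vector $y$ satisfies

$$
\mathbb E\|\Phi_{t,a}y\|^2\le\kappa(1-1/\kappa)^{t-a}\,\mathbb E\|y\|^2.\tag{A.2}
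$$

Put $e_t=u_t-K^\star_{\omega_t}x_t$. With $i=\omega_t$, completing the square gives

$$
c_t+\mathbb E\big[\|x_{t+1}\|^2_{P^\star_{\omega_{t+1}}}\mid\mathcal F_t,u_t\big]
=\|x_t\|^2_{P_i^\star}+\operatorname{tr}\varphi_i(P^\star)+\|e_t\|^2_{R_i+B_i^\top\varphi_i(P^\star)B_i}.\tag{A.3}
$$

The same computation with $S_t=\varphi_{\omega_t}(P^{(T-1-t)})$ gives $J_T^\star=\sum_{t<T}\mathbb E\operatorname{tr}S_t$ and

$$
\operatorname{Regret}(T)=\sum_{t<T}\mathbb E\big\|u_t-\mathsf K_{\omega_t}(\Theta_{\omega_t},S_t)x_t\big\|^2_{R_{\omega_t}+B_{\omega_t}^\top S_tB_{\omega_t}}.\tag{A.4}
$$

**Lemma 1.** $\operatorname{Regret}(T)\le C\sum_{t<T}\mathbb E\|e_t\|^2+Cn$.

*Proof.* Fix a unit vector $y$ and an initial mode $i$. Let $\tilde x$ be the noise-free optimal trajectory for horizon $k\ge1$, started at $y$. Iterating (A.1) gives

$$
y^\top(P_i^\star-P_i^{(k)})y=\mathbb E[\tilde x_k^\top P^\star_{\omega_k}\Phi_{k,0}y].
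$$

The expected cost of $\tilde x$ is at most $\kappa$ and its last input is zero, so $\mathbb E\|\tilde x_k\|^2\le\kappa^3$. By (A.2) and Cauchy–Schwarz, $\|P^\star-P^{(k)}\|\le C(1-1/\kappa)^{k/2}$. Hence $J_T^\star\ge\sum_{t<T}\mathbb E\operatorname{tr}\varphi_{\omega_t}(P^\star)-Cn$. Now sum (A.3). ∎

### A.2 State Energy at Visits to a Mode

Let $v_j(t)$ be the number of visits to $j$ at times $0,\dots,t$, and let $v_t=v_{\omega_t}(t)$.

**Lemma 2.** Let $b\ge2$. Let $U_t\ge0$ be adapted, with $U_0$ deterministic and

$$
U_{t+1}\le\mu_t(\omega_{t+1})U_t+\zeta_t .
$$

Assume that:

- $\mu_t:[s]\to[0,b]$ is $\mathcal F_t$-measurable, and $\sum_j\Pi_{\omega_tj}\mu_t(j)\le1-1/b$;
- $\zeta_t\ge0$ is $\mathcal F_{t+1}$-measurable and independent of $\omega_{t+1}$ given $\mathcal F_t$, with $\mathbb E[\zeta_t^2\mid\mathcal F_t]\le b^2n^2$.

Then, with $C,\lambda,\alpha$ depending only on $b$, every $g:\mathbb N\to[0,1]$ satisfies

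$$
\sum_{t<T}\mathbb E[g(v_t)U_t]\le bU_0+Cns\chi\sum_{k=1}^Tg(k).
$$

*Proof.* We may assume equality in the recursion, and set $\mu_t=\zeta_t=0$ for $t\ge T$. The part $U_0\prod_{a<t}\mu_a(\omega_{a+1})$ of $U_t$ contributes at most $bU_0$ in total. It therefore suffices to take $U_0=0$ and prove, for each $k$,

$$
\sum_{t<T}\mathbb E[U_t\mathbf 1\{v_t=k\}]\le Cns\chi.\tag{A.5}
$$

*The bound $T^{1-\alpha}$.* Choose $r'\in(1,2]$ with $b^{r'-1}(1-1/b)<1$. Minkowski's inequality gives

$$
\|U_{t+1}\|_{L^{r'}}\le\big(b^{r'-1}(1-1/b)\big)^{1/r'}\|U_t\|_{L^{r'}}+bn ,
$$

so $\|U_t\|_{L^{r'}}\le Cn$. At most $s$ times have $v_t=k$. By Hölder's inequality, the left side of (A.5) is at most $CnT^{1/r'}s^{1-1/r'}$. Take $\alpha=1-1/r'$.

*Reduction to a hitting problem.* Fix a mode $j$. Define $f(j)=1$ and, for $i\ne j$,

$$
f(i)=\max\Big\{\sum_l\Pi_{il}\mu(l)f(l):\ 0\le\mu\le b,\ \sum_l\Pi_{il}\mu(l)\le1-1/b\Big\}.
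$$

The right side is a contraction in the maximum norm, so there is a unique solution, and $0\le f\le1$. We have

$$
\mathbb E[f(\omega_{t+1})U_{t+1}\mid\mathcal F_t]\le f(\omega_t)U_t+bn\,\mathbb E[f(\omega_{t+1})\mid\mathcal F_t].
$$

When $\omega_t=j$, the first term on the right improves to $(1-1/b)U_t$.

Let $\tau$ be the first positive time at which the chain is at $j$. Let $F$ be the maximum of $\mathbb E\sum_{t=1}^{\tau}f(\omega_t)$ over initial modes. Let $\tau_k$ be the time of the $k$th visit to $j$, and put $m_k=\mathbb E[U_{\tau_k};\tau_k<\infty]$ and $m_0=0$. Optional stopping between consecutive visits, together with Fatou's lemma, gives

$$
m_k\le(1-1/b)m_{k-1}+bnF .
$$

Thus $m_k\le b^2nF$. After summing over $j$, it remains to bound $F$.

Let $G_i$ be the expected number of visits to $i$ before hitting $j$, starting from $i$. Then

$$
F\le1+\sum_{i\ne j:\,f(i)>0}G_if(i).
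$$

*The bound $\lambda^s$.* Let $\mu_i$ attain the maximum that defines $f(i)$, and put $\tilde\Pi_{il}=\Pi_{il}\mu_i(l)$. Then $f(i)$ is the total $\tilde\Pi$-weight of the paths from $i$ that stop on first reaching $j$.

Each such path is determined by a simple path from $i$ to $j$, together with one closed walk at each vertex before $j$. The closed walks at a vertex have total weight at most $\sum_{k\ge0}(1-1/b)^k=b$. Also $\tilde\Pi\le b\Pi$ entrywise. Hence $f(i)$ is at most $b^{2s}$ times the probability that the chain follows a simple path from $i$ to $j$.

Such a path reaches $j$ before returning to $i$, so this probability is at most $1/G_i$. Therefore $F\le1+sb^{2s}\le(2b^2)^s$.

*The bound $s/\pi_{\min}$.* Let the chain be irreducible and start it at $i\ne j$. Write $\pi_l\psi(l)$ for the expected number of visits to $l$ before hitting $j$. Then $\psi(j)=0$ and $\psi(i)=G_i/\pi_i$. Since $\psi$ takes at most $s$ values, there is a set $\mathcal I$ with $i\in\mathcal I$, $j\notin\mathcal I$ and

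$$
\min_{\mathcal I}\psi-\max_{\mathcal I^c}\psi\ge\psi(i)/s .
$$

Let $\phi=\sum_{l\in\mathcal I,\,l'\notin\mathcal I}\pi_l\Pi_{ll'}$. By stationarity, the flow from $\mathcal I^c$ to $\mathcal I$ is also $\phi$. The stopped chain leaves $\mathcal I$ exactly once more than it enters, so

$$
1=\sum_{l\in\mathcal I,\,l'\notin\mathcal I}\big(\psi(l)\pi_l\Pi_{ll'}-\psi(l')\pi_{l'}\Pi_{l'l}\big)\ge\phi\,\psi(i)/s .
$$

From any $l\in\mathcal I$, the probability of leaving $\mathcal I$ in one step is at most $\phi/\pi_{\min}$. Hence

$$
\max_{\mathcal I}f\le(1-1/b)\max_{\mathcal I}f+b\phi/\pi_{\min},
$$

and $f(i)\le b^2\phi/\pi_{\min}$. It follows that $G_if(i)\le b^2s\pi_i/\pi_{\min}$, and so $F\le1+b^2s/\pi_{\min}$.

*Independent modes.* Suppose all rows equal $\pi$. The last argument with $\mathcal I=[s]\setminus\{j\}$ gives $f(i)\le b^2\pi_j$ for $i\ne j$. If $\pi_j>0$, then $\mathbb E\tau=1/\pi_j$. In all cases $F\le1+b^2$. ∎

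## B Proofs of the Results on System Identification

In this appendix, $C$ may also depend on $C_1$. We use two standard facts.

**(G)** With probability at least $1-\delta$, the singular values of an $m\times N$ standard Gaussian matrix, $m\le N$, lie within $\sqrt m+\sqrt{2\log(2/\delta)}$ of $\sqrt N$ [18, Corollary 5.35].

**(S)** Let $h_k$ be predictable, and let $\eta_k\in\mathbb R^m$ be conditionally standard Gaussian. Put $G=I+\sum_kh_kh_k^\top$. With probability at least $1-\delta$,

$$
\Big\|G^{-1/2}\sum_kh_k\eta_k^\top\Big\|^2\le8\log\big(5^m\det(G)^{1/2}/\delta\big).
$$

This is [13, Theorem 1] applied on a $1/2$-net of the unit sphere.

**Proof of Theorem 1.** For (a) and (b), condition on the mode sequence.

(a) The entries of $\Delta$ are centered and uncorrelated, with variance $1/N$. The gain $K$ is fixed before $\mathcal Z$ begins, so it is independent of $\Delta$. Since $\langle G,\Xi\rangle=\langle G[-K\ I]^\top,\Delta\rangle$ and $\|K\|\le8\kappa^3$, the claim follows.

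(b) We use (G) twice and (S) four times, each with $\delta=M^{-4}/(12T)$. Work on the intersection of these six events with $\mathcal A$. Every regressor matrix below then has norm at most $CM\sqrt T$, so the right side of (S) is at most $C\beta$.

*The closed-loop matrix.* Let $W_0$ and $W_-$ have columns $w_t$ and $w_{t-1}$ for $t\in\mathcal S$. Write $X=X_0+W_-$. Each column of $X_0$ is determined before the matching column of $W_-$ is drawn. By (G),

$$
\tfrac12|\mathcal S|I\preceq W_-W_-^\top\preceq2|\mathcal S|I .
$$

By (S), every unit vector $y$ satisfies

$$
\|X^\top y\|^2\ge\|X_0^\top y\|^2-C\sqrt{\beta\,(1+\|X_0^\top y\|^2)}+\tfrac12|\mathcal S|\ge\tfrac12|\mathcal S|-C\beta\ge\tfrac14\beta N .
$$

With $L=A_i+B_iK$, we have $\hat L-L=(W_0X^\top-L)(I+XX^\top)^{-1}$. Applying (S) again gives $\|\hat L-L\|\le C/\sqrt N$.

*The input matrix.* Let $W$ have columns $w_t$ for $t\in\mathcal Z$, so that $Y=\Theta_iH+B_iZ+W$. Applying (G) to $W$ stacked on $Z$ gives

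$$
\|\Delta\|,\ \|ZZ^\top/N-I\|\le C\sqrt{\beta/N}\le\tfrac12 .
$$

Put $G=I+HH^\top$. By (S), both $G^{-1/2}HZ^\top$ and $G^{-1/2}HW^\top$ have norm at most $C\sqrt\beta$. Since

$$
\tilde\Theta-\Theta_i=\big((B_iZ+W)H^\top-\Theta_i\big)G^{-1},
$$

we get $\|(\tilde\Theta-\Theta_i)HZ^\top\|\le C\beta$. Moreover,

$$
\hat B_i-B_i=\big(N\Delta-(\tilde\Theta-\Theta_i)HZ^\top\big)(ZZ^\top)^{-1},
$$

so $\|\hat B_i-B_i-\Delta\|\le C\beta/N$. Now (4.2) follows from

$$
\hat\Theta_i-\Theta_i=[\hat L-L\ \ 0]+(\hat B_i-B_i)[-K\ \ I].
$$

(c) Realize the chain by drawing in advance, for each mode, an i.i.d. list of successors. Apply Hoeffding's inequality to each of the $2^s$ subsets of modes. The failure probability is at most $2^s\exp(-s\beta C_{\rm id}^2/2)$, which is at most $M^{-4}/(2T)$ for large $C_{\rm id}$. ∎

## C MJS Regret Analysis

Put $\rho=1-1/(4\kappa)$. The constants are chosen in this order:

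1. a small $c_0$ (Lemmas 3–5) and an exponent $r\in(1,2]$ (Lemma 6);
2. $C_1=1+r/(r-1)$, and then $C_{\rm id}$;
3. a large integer $C_2\ge C_{\rm id}$.

### C.1 Perturbation Results

Call a partial model *accurate* if $\|\hat\Theta_i-\Theta_i\|+\|\hat\Pi_i-\Pi_i\|_1\le c_0$ for all $i\in\mathcal K$.

**Lemma 3 (Partial models).** An accurate model passes the tests in step 2, and $I\preceq\hat P\preceq2\kappa I$. For $i\in\mathcal K$,

$$
(A_i+B_i\hat K_i)^\top\varphi_i(\hat P)(A_i+B_i\hat K_i)\preceq\rho\hat P_i .
$$

*Proof.* First, $\|\hat\Theta_i\|\le\sqrt2\kappa+c_0\le2\kappa$. Using the gain $K_i^0$ shows that $\mathsf F_i(\Theta_i,\varphi_i(2P^0))\preceq2P_i^0-I$. For small $c_0$, this gives $\mathsf F_i(\hat\Theta_i,\hat\varphi_i(2P^0))\preceq2P_i^0$. By monotonicity, the iterates for (5.1) increase and stay below $2P^0$.

By (5.1), the left side of the claimed inequality is at most $\hat P_i-I+Cc_0I$. This is at most $\hat P_i-I/2\preceq\rho\hat P_i$. ∎

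**Lemma 4 (Linearization).** There are linear maps $\mathcal D_i$, depending only on the true model, with $\|\mathcal D_i(\Xi)\|\le C\|\Xi\|$ for all tuples $\Xi$ and with the following property. If $\bar\Theta=\Theta+\Xi$ and $\|\Xi\|\le c_0$, then $\bar P_i=\mathsf F_i(\bar\Theta_i,\varphi_i(\bar P))$ has a solution with $\|\bar P-P^\star\|\le1$. Its gains $\bar K_i$ and closed-loop matrices $\bar L_i=\bar A_i+\bar B_i\bar K_i$ satisfy

$$
\|\bar K_i-K_i^\star-\mathcal D_i(\Xi)\|\le C\|\Xi\|^2,\qquad
\gamma\,\bar L_i^\top\varphi_i(P^\star)\bar L_i\preceq\rho P_i^\star.\tag{C.1}
$$

*Proof.* The operator $\mathcal L(X)_i=L_i^{\star\top}\varphi_i(X)L_i^\star$ preserves order, and $\sum_k\mathcal L^k(I)\preceq P^\star$. Hence $\|(\mathrm{Id}-\mathcal L)^{-1}\|\le\kappa$ on symmetric tuples.

By (A.1), the equation for $X=\bar P-P^\star$ has the form

$$
X=\mathcal L(X)+\mathcal M(\Xi)+\mathcal R(X,\Xi).
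$$

Here $\mathcal M$ is linear with norm at most $C$. For $\|X\|,\|\Xi\|\le1$, the remainder $\mathcal R$ has norm at most $C(\|X\|+\|\Xi\|)^2$. Its derivative in $X$ has norm at most $C(\|X\|+\|\Xi\|)$.

For small $c_0$, the map $X\mapsto(\mathrm{Id}-\mathcal L)^{-1}(\mathcal M(\Xi)+\mathcal R(X,\Xi))$ is therefore a contraction of a ball of radius $C\|\Xi\|$. Its fixed point is within $C\|\Xi\|^2$ of $(\mathrm{Id}-\mathcal L)^{-1}\mathcal M(\Xi)$. Taylor expansion of $\mathsf K_i$ now defines $\mathcal D_i$ and gives the first bound.

Also $\|\bar L-L^\star\|\le Cc_0$, so $\bar L_i^\top\varphi_i(P^\star)\bar L_i\preceq P_i^\star-\frac34I$. The second bound follows from $\gamma(1-\frac3{4\kappa})\le\rho$. ∎

The next lemma allows errors of very different sizes in different modes.

**Lemma 5 (Localized perturbation).** Take an accurate partial model and $\bar\Theta$ as in Lemma 4. Put

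$$
\epsilon_j=\|\hat\Theta_j-\bar\Theta_j\|+\|\hat\Pi_j-\Pi_j\|_1\quad(j\in\mathcal K),\qquad \epsilon_j=1\quad(j\notin\mathcal K).
$$

Let $y_0=y$ and $y_{k+1}=\bar L_{\omega_k}y_k$. Let $\mathbb E_i$ refer to the true chain started at $i$. Then, for $i\in\mathcal K$,

$$
\|(\hat K_i-\bar K_i)y\|^2\le C\sum_{k\ge0}\mathbb E_i\big[\epsilon_{\omega_k}^2\|y_k\|^2\big].
$$

*Proof.* Put $X=\hat P-\bar P$. For $j\in\mathcal K$, let

$$
L_j'=\mathsf L_j(\bar\Theta_j,\varphi_j(\hat P)),\qquad E_j=\hat P_j-\mathsf F_j(\bar\Theta_j,\varphi_j(\hat P)).
$$

For $j\notin\mathcal K$, let $L_j'=0$ and $E_j=X_j$. In both cases $\|E_j\|\le C\epsilon_j$. By (A.1), and because $c_0$ is small,

$$
X_j=E_j+L_j'^\top\varphi_j(X)\bar L_j,\qquad L_j'^\top\varphi_j(\hat P)L_j'\preceq\hat P_j-I/2 .
$$

Let $a_0$ be a unit vector and $a_{k+1}=L'_{\omega_k}a_k$. The second relation gives $\sum_k\mathbb E_j\|a_k\|^2\le4\kappa$. Iterating the first gives

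$$
a_0^\top X_jy=\sum_{k\ge0}\mathbb E_j[a_k^\top E_{\omega_k}y_k],
$$

because $a_k$ and $y_k$ tend to zero in mean square. By Cauchy–Schwarz,

$$
\|X_jy\|^2\le C\sum_{k\ge0}\mathbb E_j\big[\epsilon_{\omega_k}^2\|y_k\|^2\big].\tag{C.2}
$$

Finally, $\|\hat K_i-\mathsf K_i(\bar\Theta_i,\varphi_i(\hat P))\|\le C\epsilon_i$. Together with (A.1) and Jensen's inequality, this gives

$$
\|(\hat K_i-\bar K_i)y\|^2\le C\epsilon_i^2\|y\|^2+C\sum_j\Pi_{ij}\|X_j\bar L_iy\|^2 .
$$

Apply (C.2) to the vector $\bar L_iy$. ∎

### C.2 Stability

A *failure* occurs when a computed estimate violates (4.2) or (4.3). If $T<s\ell$, no round is completed. Otherwise an epoch has at most $s\ell\le T$ rounds. By Theorem 1, the probability of a failure in an epoch, given its start, is at most $M^{-4}$.

Take $C_2$ so large that, without failures, all partial models are accurate and all leading errors of computed estimates have norm at most $c_0$.

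Let $a_t$ be the time since the last trigger, with $a_t=0$ throughout an abort. Define

$$
\big(\Psi_t,\Psi_t^+(j)\big)=
\begin{cases}
\big(\kappa^{-1}\gamma^{a_t}P^0_{\omega_t},\ \kappa^{-1}\gamma^{a_t+1}P_j^0\big),&a_t<h,\\[2pt]
\big(\hat P_{\omega_t},\ \hat P_j\big),&a_t\ge h,
\end{cases}
$$

where $\hat P$ is the current solution of (5.1). These matrices lie between $\kappa^{-1}I$ and $CI$. Since

$$
\kappa^{-1}P^0\preceq I\preceq\hat P\preceq2\kappa I\preceq\kappa^{-1}\gamma^hP^0,
$$

and $\hat P$ changes only at triggers, we always have $\Psi_{t+1}\preceq\Psi_t^+(\omega_{t+1})$. This also holds between epochs, because each epoch starts with a trigger.

Put $V_t=\|x_t\|^2_{\Psi_t}$ and $V_t^+(j)=\|(A_{\omega_t}+B_{\omega_t}K_t)x_t\|^2_{\Psi_t^+(j)}$. For a constant $C_3\ge1$ determined by $\kappa$,

$$
\sqrt{V_{t+1}}\le\sqrt{V_t^+(\omega_{t+1})}+C\|B_{\omega_t}z_t+w_t\|,\qquad V_t^+(j)\le C_3V_t.\tag{C.3}
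$$

Assumption 1(b), the inequality $\gamma(1-1/\kappa)\le\rho$, and Lemma 3 give

$$
\sum_j\Pi_{\omega_tj}V_t^+(j)\le\rho V_t,\tag{C.4}
$$

unless $a_t\ge h$ and a failure has occurred in the current epoch.

**Lemma 6.** There is $r\in(1,2]$, depending only on $\kappa$, such that $\mathbb E\|x_t\|^{2r}\le Cn^r$ at all times. Given the start of an epoch with initial state $x_0$, the same bound holds within that epoch with $n$ replaced by $\nu=n+\|x_0\|^2$.

*Proof.* Choose $r$ with $\rho_1:=(C_3^{r-1}\rho)^{1/(2r)}<1$. The event on which (C.4) can fail has probability at most $M^{-4}$. On it there has been no abort, so $\|x_t\|\le M$. Given $\mathcal F_t$, the vector $B_{\omega_t}z_t+w_t\in\mathbb R^n$ is centered Gaussian with covariance at most $(1+\kappa^2)I$. Hence

$$
\big\|\sqrt{V_{t+1}}\big\|_{L^{2r}}\le\rho_1\big\|\sqrt{V_t}\big\|_{L^{2r}}+CM^{1-2/r}+C\sqrt n .
$$

Since $M^{1-2/r}\le1$, iteration proves both claims. ∎

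### C.3 Regret in a Single Epoch

In this subsection, expectations are conditional on the start of the epoch. Put $\xi=(\nu/n)^r$, so that $\nu\le n\xi$.

**Proposition 1.** In an epoch of length $T$,

$$
\mathcal E:=\sum_{t<T}\mathbb E\|e_t\|^2\le C\big(p\sqrt{nsT}+s^2nd^2\ell^4\chi+n\xi\big).
$$

*Proof.* By Lemma 6, $\mathcal E$ is finite. We have $e_t=z_t+(K_t-K^\star_{\omega_t})x_t$. Each mode has at most $2\bar N$ probes, so

$$
\sum_t\mathbb E\|z_t\|^2\le2sp\bar N\le4p\sqrt{nsT}+Csp\beta .
$$

It remains to bound $\sum_t\mathbb E\|(K_t-K^\star_{\omega_t})x_t\|^2$.

Put $\Gamma=D\beta$ and $\bar h=h+\lceil\kappa\ell\rceil$. Let $\mathcal G_t$ be the event that there has been no failure or abort up to and including time $t$. Call $t$ *settled* if there is no trigger in $\{t-\bar h,\dots,t\}$. This depends only on the modes and implies $t>\bar h$. Call $t$ *regular* if it is settled and $\mathcal G_t$ holds.

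**Step 1: Failures and aborts.** By Lemma 3, an abort without a failure requires $\|x_t\|>M$. Markov's inequality and the choice of $C_1$ give

$$
\mathbb P(\mathcal G_t^c)\le M^{-4}+CT\nu/M^2\le C(\nu/n)\,T^{-r/(r-1)}.
$$

By Hölder's inequality and Lemma 6,

$$
\sum_t\mathbb E\big[\|x_t\|^2;\mathcal G_t^c\big]\le Cn(\nu/n)^{2-1/r}\le Cn\xi .
$$

**Step 2: An energy process.** Call a mode *finished* at time $t$ if the update after its round $\bar m$ is at or before $t$. Let $\Xi^{(t)}_j$ be the leading error of that round if $j$ is finished, and zero otherwise. This is defined even after an abort.

At a regular time $t$, apply Lemma 4 to $\Xi^{(t)}$ to obtain $\bar K^{(t)}$ and $\bar L^{(t)}$, and set

$$
y_{t,0}=x_t,\qquad y_{t,k+1}=\bar L^{(t)}_{\omega_{t+k}}y_{t,k}.
$$

At other times set $y_{t,k}=0$ for all $k$. Define

$$
Y_t=\sum_{k=1}^t\gamma^k\|y_{t-k,k}\|^2_{P^\star_{\omega_t}},\qquad
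U_t=V_t\mathbf 1_{\mathcal G_t}+\frac{Y_t}{8\kappa^3}.
$$

Given $\mathcal F_t$, the variable $Y_{t+1}$ is a function of $\omega_{t+1}$, and it is at most $CU_t$. By (C.1), its conditional mean is at most $\rho(Y_t+\kappa^2V_t\mathbf 1_{\mathcal G_t})$. Squaring (C.3) gives

$$
V_{t+1}\le\big(1+\tfrac1{16\kappa}\big)V_t^+(\omega_{t+1})+C\|B_{\omega_t}z_t+w_t\|^2 .
$$

On $\mathcal G_t$ we have (C.4), and $\rho+\frac1{16\kappa}+\frac1{8\kappa}=1-\frac1{16\kappa}$. So $U_t$ satisfies the hypotheses of Lemma 2, with $b$ depending only on $\kappa$ and $U_0\le\nu$. In particular,

$$
\|x_t\|^2\mathbf 1_{\mathcal G_t}\le\kappa U_t,\qquad \mathbb EU_t\le C\nu,\qquad \sum_{t<T}\mathbb EU_t\le C(\nu+nT).\tag{C.5}
$$

**Step 3: Unsettled times.** The triggers are the times at which $v_t$ lies in a fixed set of at most $(D+1)N_0+\ell\le C\Gamma$ values. There are therefore at most $Cs\Gamma$ triggers. For a trigger at $t$, the recursion for $U$ gives

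$$
\sum_{0\le k\le\bar h,\ t+k<T}\mathbb E[U_{t+k}\mid\mathcal F_t]\le C(U_t+n\ell).
$$

By Lemma 2, the unsettled times at which $\mathcal G_t$ holds contribute at most $C\nu+Cns\Gamma(\chi+\ell)$.

**Step 4: Decomposition at regular times.** For $t\ge\bar h$, put $\bar x_t=\sum_{a=t-\bar h}^{t-1}\Phi_{t,a+1}w_a$. At a regular time, with $i=\omega_t$, we have $K_t=\hat K_i$ and

$$
\begin{aligned}
(K_t-K_i^\star)x_t={}&\underbrace{(\hat K_i-\bar K_i^{(t)})x_t}_{\rm I}
+\underbrace{\big(\bar K_i^{(t)}-K_i^\star-\mathcal D_i(\Xi^{(t)})\big)x_t}_{\rm II}\\
&+\underbrace{\mathcal D_i(\Xi^{(t)})(x_t-\bar x_t)}_{\rm III}
+\underbrace{\mathcal D_i(\Xi^{(t)})\bar x_t}_{\rm IV}.
\end{aligned}
$$

We bound the expected sum of squares of each term over regular times.

*Term I.* Put $\eta=1/\bar N+\beta^2/\bar N^2$ and $g(k)=\Gamma/(\Gamma+k)$. The errors in Lemma 5 satisfy

$$
\epsilon_j^2\le C\big(\eta+g(v_j(t))\big)\quad\text{for all }j.
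$$

There are three cases.

- If $j$ is finished, this follows from (4.2) and (4.3).
- If the latest estimate of $j$ comes from round $m<\bar m$, then $\epsilon_j^2\le C\beta/N_m$ and $v_j(t)\le8DN_m$.
- If $j\notin\mathcal K$, then $v_j(t)\le2C_2\Gamma$.

By Lemma 5 and the Markov property, Term I contributes at most

$$
C\sum_{t<T}\sum_{k\ge0}\mathbb E\Big[\big(\eta+g(v_{\omega_{t+k}}(t))\big)\|y_{t,k}\|^2\Big].
$$

By (C.1), $\mathbb E\|y_{t,k}\|^2\le C\rho^k\,\mathbb EU_t$. So the part containing $\eta$ is at most

$$
C\eta(\nu+nT)\le C\big(\nu+\sqrt{nsT}+s\beta^2\big).\tag{C.6}
$$

In the part containing $g$, the terms with $t+k\ge T$ sum to at most $C\sum_t\rho^{T-t}\,\mathbb EU_t\le C\nu$. For the other terms, note that $v_{t+k}\le v_{\omega_{t+k}}(t)+k$. Hence

$$
g(v_{\omega_{t+k}}(t))\le(1+k)\,g(v_{t+k})\le C\gamma^kg(v_{t+k}).
$$

Grouping by the value of $t+k$ bounds these terms by $C\sum_{t<T}\mathbb E[g(v_t)U_t]$. Since $\sum_{k=1}^Tg(k)\le\Gamma\ell$, Lemma 2 bounds this by $C\nu+Cns\chi\Gamma\ell$.

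*Term II.* By (C.1) and (4.2), its square is at most $C(\beta/\bar N)^2\|x_t\|^2$. By (C.5), its contribution is also bounded by (C.6).

*Term III.* Since $x_{t+1}=L^\star_{\omega_t}x_t+B_{\omega_t}e_t+w_t$,

$$
x_t-\bar x_t=\Phi_{t,t-\bar h}\,x_{t-\bar h}+\sum_{a=t-\bar h}^{t-1}\Phi_{t,a+1}B_{\omega_a}e_a .
$$

We have $(1-1/\kappa)^{\bar h}\le1/T$. By (A.2), Lemma 6, Minkowski's inequality and Young's convolution inequality,

$$
\sum_{\bar h\le t<T}\mathbb E\|x_t-\bar x_t\|^2\le C(\nu+\mathcal E).
$$

At regular times, $\|\Xi^{(t)}\|^2\le C_{\rm id}^2/C_2$. So Term III contributes at most $(C'/C_2)(\nu+\mathcal E)$, where $C'$ does not depend on $C_2$.

*Term IV.* We enlarge the sum to all settled times and condition on the entire mode sequence $\omega$. At a settled time, $\Xi^{(t)}$ depends only on noises and probes from before time $t-\bar h$. It is therefore conditionally independent of $\bar x_t$.

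Fix $y\in\mathbb R^n$. Each of the $p$ coordinates of $\mathcal D_i(\Xi)y$ is a linear functional $\sum_j\langle G_j,\Xi_j\rangle$, bounded by $C\|y\|\|\Xi\|$. Evaluating it at $\Xi_j=G_j/\|G_j\|_F$, with $\Xi_j=0$ if $G_j=0$, shows that

$$
\sum_j\|G_j\|_F\le C\|y\|.
$$

Theorem 1(a) and Minkowski's inequality now give

$$
\mathbb E\big[\|\mathcal D_i(\Xi^{(t)})y\|^2\mid\omega\big]\le Cp\|y\|^2/\bar N .
$$

By (A.2), $\mathbb E\|\bar x_t\|^2\le\kappa^2n$. Hence Term IV contributes at most $CpnT/\bar N\le Cp\sqrt{nsT}$.

**Step 5: Conclusion.** Take $C_2$ large enough that the total coefficient of $\mathcal E$ arising from Term III is at most $1/2$, and move that term to the left side. Since $ns\Gamma\ell=4s^2nd^2\ell^4$, the remaining bounds sum to the claim. ∎

### C.4 Summing over Epochs

**Proof of Theorem 2.** The first $T$ steps are covered by the epochs of lengths $2^q$ with $0\le q\le\log_2T$. An incomplete last epoch is bounded by the complete one, because the terms $\|e_t\|^2$ are nonnegative. Let $\xi_q$ be the value of $\xi$ in epoch $q$. Lemma 6 gives $\mathbb E\xi_q\le C$. Sum Proposition 1 over $q$, use $\sum_q2^{q/2}\le4\sqrt T$, and apply Lemma 1. ∎

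**Proof of Corollary 1.** After $t$ steps, the total variation distance to stationarity is at most $2^{-\lfloor t/t_{\rm MC}\rfloor}$. So within an epoch,

$$
\sum_t\big|\mathbb E[\operatorname{tr}\varphi_{\omega_t}(P^\star)\mid\omega_0]-J^\star\big|\le Cn\,t_{\rm MC}.
$$

By (A.3), the conditional regret of an epoch, or of any initial part of it, is at most $C\mathcal E+\kappa\|x_0\|^2+Cn\,t_{\rm MC}$. Apply Proposition 1 and sum over epochs. The only random term left is $Cn\sum_q\xi_q$. By Markov's inequality, it is at most $Cn\log(2T)/\delta$ with probability at least $1-\delta$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

Let the modes be i.i.d. uniform, and let $A_i=I/2$, $Q_i=I$, $R_i=I$ and $K_i^0=0$. Draw all entries of all the $B_i$ independently and uniformly from $\{\pm\epsilon\}$, where

$$
\epsilon^2=\eta\sqrt{s/(nT)},\qquad \eta=2^{-8}.
$$

Put $\Lambda=p\sqrt{nsT}$ and $\theta^2=\|B_i\|_F^2=np\epsilon^2$. Then

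$$
\theta^2\le\eta,\qquad T\theta^2=\eta\Lambda,\qquad \epsilon^2\Lambda=\eta sp .
$$

Since $P^0=\frac43I$, Assumption 1 holds with $\kappa=2$.

Let $\mathcal R$ be the regret averaged over $B$. For a process $y$, write $\|y\|_*^2=\sum_{t<T}\mathbb E\|y_t\|^2$, where the expectation includes $B$. We may assume $\|u\|_*<\infty$. By (A.4), $\sqrt{\mathcal R}\ge\|u-K^{\rm opt}x\|_*$, where $K_t^{\rm opt}$ is the finite-horizon optimal gain.

*The optimal gains.* Let $\sigma_k=\sum_{l<k}4^{-l}$. The Riccati step is

$$
S\mapsto I+\tfrac14S-\tfrac14SB_i(I+B_i^\top SB_i)^{-1}B_i^\top S,
$$

and all iterates are at most $\frac43I$. Induction gives $\|P^{(k)}-\sigma_kI\|\le\theta^2$. Put $K_t'=-\frac12\sigma_{T-1-t}B_{\omega_t}^\top$. The formula for the gain then yields

$$
\|K_t^{\rm opt}\|_F\le\theta,\qquad\|K_t^{\rm opt}-K_t'\|_F\le2\theta^3 .
$$

The part of $x_t$ driven by the noise has covariance at most $\frac43I$ and is independent of $(B,\omega)$. The part driven by the inputs has $\|\cdot\|_*$-norm at most $2\theta\|u\|_*$. So if $G_t$ is determined by $(B,\omega)$ and $\|G_t\|_F\le a$, then

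$$
\|Gx\|_*\le2a\big(\sqrt T+\theta\|u\|_*\big).\tag{D.1}
$$

*Case 1: $\|u\|_*^2\ge\Lambda$.* By (D.1),

$$
\|K^{\rm opt}x\|_*\le2\sqrt{\eta\Lambda}+2\eta\|u\|_*\le\tfrac12\|u\|_* .
$$

Hence $\mathcal R\ge\Lambda/4$.

*Case 2: $\|u\|_*^2<\Lambda$.* Consider the law of the observations and the algorithm's random seed, given the sign of $B_i(k,l)$. Let $\mathrm{TV}_{ikl}$ be the total variation distance between the two such laws.

For fixed $B$, flipping this entry gives Kullback–Leibler divergence $2\epsilon^2\sum_t\mathbb E[u_t(l)^2\mathbf 1\{\omega_t=i\}\mid B]$. By convexity and Pinsker's inequality,

$$
\frac1{snp}\sum_{i,k,l}\mathrm{TV}_{ikl}\le\sqrt{\frac{\epsilon^2\|u\|_*^2}{sp}}\le\sqrt\eta=\frac1{16}.
$$

Fix $1\le t\le T-2$, and let $m_{ikl}$ be the posterior mean of the sign of $B_i(k,l)$ at time $t$. Then $\mathbb E|m_{ikl}|\le\mathrm{TV}_{ikl}$.

The likelihood factorizes over the rows of the $B_i$, so these rows are independent under the posterior. The mode $\omega_t$ is uniform and independent of $x_t$ and of the posterior. The mean squared error of $u_t$ is at least the posterior variance of its target, and $\sigma_{T-1-t}\ge1$. Therefore

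$$
\mathbb E\|u_t-K_t'x_t\|^2\ge\frac{\epsilon^2}{4s}\sum_{i,k,l}\mathbb E\big[x_t(k)^2(1-m_{ikl}^2)\big].
$$

The noise $w_{t-1}$ ensures $\mathbb P(|x_t(k)|<1/4)\le1/5$. Each expectation on the right is thus at least $\frac1{16}(\frac45-\mathrm{TV}_{ikl})$, and the right side is at least $\theta^2/128$.

Summing over the $T-2\ge T/2$ values of $t$ gives $\|u-K'x\|_*\ge\sqrt{\eta\Lambda}/16$. By (D.1),

$$
\|(K^{\rm opt}-K')x\|_*\le8\eta\sqrt{\eta\Lambda}=\sqrt{\eta\Lambda}/32 .
$$

Hence $\mathcal R\ge\eta\Lambda/2^{10}=2^{-18}\Lambda$. In both cases, some $B$ has regret at least $\mathcal R$. ∎

### D.2 Proof of Theorem 4

Put $\eta=2^{-1/\varepsilon}$ and $k=s-1$, and number the modes $0,\dots,k$. From $j<k$, the chain moves to $j+1$ with probability $\eta$ and to $0$ otherwise. From $k$ it moves to $0$. Start at $\omega_0=0$.

Every row puts mass at least $1/2$ on mode $0$, so $t_{\rm MC}\le2$. Also $\pi_j=\eta^j\pi_0$ and $\pi_0\ge1/2$, so

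$$
\eta^{-k}\le1/\pi_{\min}\le2\eta^{-k}.
$$

Let $Q_j=R_j=1$ and $K_j^0=0$. Set

$$
A_0=0,\qquad A_j=(2\eta)^{-1/2}\ \ (0<j<k),\qquad A_k=1,\qquad B_j=0\ \ (j<k),\qquad B_k=\pm1 .
$$

Then $P_0^0=1$, $P_k^0=2$, and $P_j^0\le1+\frac1{2\eta}+\frac12P_{j+1}^0$ for $0<j<k$. Hence $P^0\le2+1/\eta=\kappa$, and Assumption 1 holds for both signs.

Let $\tau$ be the first visit to $k$. The mean return time to $k$ is $1+\mathbb E\tau=1/\pi_{\min}$. By Markov's inequality, $\mathbb P(\tau\le T-2)\ge1/2$.

Just before $\tau$, the chain passes through $0,1,\dots,k-1$. The noise $w_{\tau-k}$ is multiplied by $A_1\cdots A_{k-1}$ on the way, so

$$
\mathbb E[x_\tau^2\mid\omega]\ge(2\eta)^{-(k-1)}.
$$

If $\tau\le T-2$, then $S_\tau=1$ in (A.4), and the term at time $\tau$ is $2(u_\tau+B_kx_\tau/2)^2$. The law of $(\tau,x_\tau,u_\tau)$ does not depend on the sign of $B_k$. Averaged over the two signs, the regret is therefore at least

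$$
\tfrac12\,\mathbb E[x_\tau^2;\tau\le T-2]\ge\tfrac14(2\eta)^{-(k-1)}=\tfrac\eta2\,\eta^{-k(1-\varepsilon)}\ge\tfrac\eta4\,\pi_{\min}^{-(1-\varepsilon)} ,
$$

where we used $2\eta=\eta^{1-\varepsilon}$. Since $\eta\ge1/\kappa$, the theorem follows. ∎
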